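# Near-Minimax Convergence of Client-Edge-Cloud Federated Learning With Smooth Local Losses Under Arbitrary Time-Varying Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—In client-edge-cloud Federated Learning (CEC-FL), aggregation frequencies differ among nodes and change during training. This paper determines the best worst-case squared gradient norm attainable on any given schedule of computations and messages, up to a factor $O(\log N)$ for $N\ge2$ clients. We assume smooth, possibly non-convex local losses and unbiased stochastic gradients of bounded variance. No similarity between clients is assumed. The schedule may be asynchronous and may contain outages, but it is fixed independently of the samples, and message sizes are unrestricted. The answer is given by a scalar recursion and is attained by a method that does not know the future schedule. The lower bound holds in high dimension for all randomized methods, including those that know the schedule in advance. Up to constants, the guarantee is never worse than that of Malenia SGD, which is optimal when only the average loss is smooth. For rotating outages we find the optimal number of rounds up to constants, and it can be smaller by a factor of order $N$.**

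***Index Terms*—Aggregation frequency, client-edge-cloud, dynamic networks, federated learning, lower bounds.**

## I. Introduction

Federated Learning [2] trains a model on data that remain with the clients. CEC-FL [3] places edge servers between the clients and the cloud. In global round $r$, edge server $i$ aggregates $q_i^r$ times, and client $j$ computes $p_j^r$ stochastic gradients before each aggregation. Devices slow down, disconnect and return, so these frequencies vary with both the node and the round.

Luo et al. [1] study this setting under smoothness, unbiasedness and bounded variance. For unit aggregation weights and a small enough learning rate $\eta$, their Theorem 1 bounds the mean squared gradient after $R$ rounds by

$$\frac{2\Delta}{\eta pqR}+\frac{L\eta\sigma^2}{N}+\frac{L^2\eta^2pq\,\sigma^2}{N}+\frac{L^2\eta^2p\,\sigma^2}{q},\tag{1}$$

where $p=\max p_j^r$, $q=\max q_i^r$, and $\Delta$ is the initial optimality gap. This expression does not record which nodes are slow, or when. Section VII shows that it cannot hold for all schedules once the local losses may differ.

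To our knowledge, the strongest guarantee for arbitrarily varying computation speeds is that of Malenia SGD [6], [8]. Before every step, this method waits for fresh gradients from all clients. It is optimal when only the average loss is smooth. If each local loss is smooth, however, the gradient contribution of a small group changes slowly, and waiting for that group can be wasteful.

In this paper, we quantify how much waiting an arbitrary schedule forces. Under the three assumptions of [1], and for schedules fixed independently of the samples, the contributions are as follows.

- We assign to each schedule a *progress* value $P_T(\varepsilon)$, computed online from gradient counts. Once $P_T(\varepsilon)\ge L\Delta/\varepsilon$, our method returns a point with expected squared gradient norm at most $100\varepsilon$ (Theorem 1).
- Before that moment, and for $\varepsilon\le L\Delta$, every randomized method has worst-case error $\Omega(\varepsilon/\log N)$ in high dimension (Theorem 2). The gap does not depend on the horizon, the accuracy or the delays.
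- For rotating outages, we obtain the optimal number of rounds up to absolute constants (Corollary 2). It improves on the guarantee of Malenia SGD by a factor of order $N$ in some regimes.

Section II reviews earlier work. Sections III and IV describe the system and formulate the problem. Section V gives the analysis, Section VI the procedures at the nodes, and Section VII the comparisons. Section VIII concludes. The hard instance is constructed in the Appendix.

## II. Related Work

Hierarchical local SGD was analyzed in [3], [4] under bounded gradient dissimilarity. Fang et al. [5] remove this assumption through gradient correction. These analyses use aggregation periods that are constant in time.

A second line of work studies optimal running time with heterogeneous data. Tyurin and Richtárik treat fixed computation times [6] and communication delays [7], and Tyurin [8] treats arbitrary computation dynamics. These papers assume smoothness of the average loss only, so their lower bounds need not apply when every local loss is smooth. Ringleader ASGD [9] matches the guarantee of Malenia SGD asynchronously, under a stronger smoothness condition. For convex problems, [10] shows that similarity assumptions do not improve that guarantee at high accuracy, up to logarithms. Peng et al. [20] give tight bounds under individual smoothness for finite sums, where gradients are exact and the algorithm chooses which component to query.

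Several of our tools come from earlier work. Stored gradients of absent clients are used in [11], [12], and client-specific windows appear in [13], in a model with drift. Normalized steps are used to control the bias of averaged gradients in [14]. Our model of schedules follows the graph oracle model [15].

The lower bound builds on chains with random hidden directions [16], Bernoulli masking of gradients [17], and the alternation of links between two parties [18]. Links that require several coordinates appear in [19]. Our chain has links of unequal lengths, with owners tailored to successive parts of the schedule. Each link is also split into many pieces, so that with high probability no link is crossed early.

In summary, we know of no earlier near-tight characterization for smooth local losses on arbitrary time-varying schedules.

## III. Overview of CEC-FL System

### A. Learning Problem

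The network has one cloud server, $M$ edge servers and $N\ge2$ clients. Edge server $i$ is linked to the cloud and to $N_i$ clients. Client $j$ belongs to edge server $i(j)$ and has loss $F_j:\mathbb R^d\to\mathbb R$. We seek a point with small gradient for

$$f(\omega)=\frac1N\sum_{j=1}^NF_j(\omega),$$

starting from $\omega^0=0$, where $f(0)-\inf f\le\Delta$.

### B. Training Process

*Schedules:* A schedule is a finite set of events at the nodes, together with messages sent along the links. We write $\alpha\prec\alpha'$ if $\alpha'$ can be reached from $\alpha$ through messages and successive events at a node. This relation is acyclic. Some client events are *evaluations*. At an evaluation, client $j$ chooses a point $\omega$ and obtains $\nabla F_j(\omega;\xi)$ for a fresh independent sample $\xi$. One event is the *output event*, and we discard the other events that do not precede it.

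*Algorithms:* Every query point, and the output, may be any measurable function of a shared random seed and of the answers at preceding evaluations. This covers local SGD, gradient correction and momentum, with messages of any size.

*The hub:* If some edge server has more than $N/2$ clients, we call it the hub. Otherwise the cloud is the hub. Removing the hub leaves components with at most $N/2$ clients each.

These components can be grouped into two *sides* with at least $N/3$ clients each. Indeed, one side is a component with at least $N/3$ clients if there is one. Otherwise it is formed by adding components until $N/3$ is reached. All communication between the sides passes through the hub.

Number the events at the hub $1,\dots,T$, and add a hub event $0$ that precedes everything. For an evaluation $\alpha$, let $s(\alpha)$ be the last hub event preceding it. Let $a(\alpha)$ be the first hub event that it precedes, or $\infty$ if there is none. Then $s(\alpha)<a(\alpha)$.

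The *window* $(u,t)$ consists of the evaluations with $s(\alpha)\ge u$ and $a(\alpha)\le t$. We denote by $n_j(u,t)$ the number of them made by client $j$. For the synchronous protocol of [1] with the cloud as hub, $T=R$ and

$$n_j(u,t)=\sum_{r=u+1}^{t}p_j^r\,q_{i(j)}^r .$$

Zero frequencies are allowed and represent absent nodes.

### C. Window Control: Motivation and Basic Idea

*Motivation:* A long averaging window reduces noise, but it contains gradients taken at old models. The resulting bias depends on how far the model has moved, and each client enters $f$ with weight only $1/N$.

*Basic idea:* At each event, the hub chooses a separate window for every client, keeping the total variance below a tolerance. It then moves as far as the *average* staleness of these windows permits.

## IV. Optimizing Aggregation for CEC-FL: Problem Formulation

### A. Progress Model

Let $L$ and $\sigma$ be the smoothness and noise constants of Section V, and put

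$$V_j(u,t)=\frac{\sigma^2}{N^2n_j(u,t)},$$

with $V_j=\infty$ when $n_j=0$. Fix $\varepsilon>0$. The progress $P_t=P_t(\varepsilon)$ is defined by

$$P_t=1+\max\Big\{\frac1N\sum_{j}P_{u_j}\ :\ u_1,\dots,u_N\in\{0,\dots,t-1\},\ \ \sum_jV_j(u_j,t)\le\varepsilon\Big\}.\tag{2}$$

We set $P_t=0$ if no choice is feasible. In particular, $P_0=0$.

The recursion also defines our method. Each evaluation $\alpha$ is made at the latest available model, $\omega^{s(\alpha)}$. Let $\bar g_j(u,t)$ be the mean of the gradients of client $j$ in the window $(u,t)$. If $P_t>0$, the hub takes a maximizer in (2) and sets

$$G_t=\frac1N\sum_j\bar g_j(u_j,t),\qquad \delta_t=\frac{\sqrt\varepsilon}{L}(P_t-P_{t-1}),\qquad \omega^t=\omega^{t-1}-\delta_t\frac{G_t}{\|G_t\|}.\tag{3}$$

If $P_t=0$ or $G_t=0$, it keeps $\omega^t=\omega^{t-1}$.

To choose the output, let $\mu_t=(P_t-P_{t-1})/P_T$ and $\bar G=\sum_t\mu_t\|G_t\|$, omitting indices of zero weight. The hub draws $\tau$ from $\{t:\|G_t\|\le2\bar G\}$ with probability proportional to $\mu_t$. It returns $\hat\omega=\omega^{\tau-1}$, which is forwarded to the output event.

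### B. Mathematical Formulation

The minimax error of a schedule is

$$\mathcal E=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat\omega)\|^2 .$$

Instances have initial gap at most $\Delta$ and satisfy Assumptions 1–3 below. The algorithm may know $L,\Delta,\sigma,d$ and the entire schedule. The instance may also depend on the schedule.

For $\gamma>0$, define the number of *stragglers* of a window by

$$\kappa_\gamma(u,t)=\min\Big\{|B|:\ B\subseteq\{1,\dots,N\},\ \sum_{j\notin B}V_j(u,t)\le\gamma\Big\}.$$

The window $(t,t)$ is empty, so $\kappa_\gamma(t,t)=N$.

A *$\gamma$-blocking partition* divides $\{0,\dots,T\}$ into consecutive intervals $[u_y,t_y]$, $y=1,\dots,Y$, each with $\kappa_\gamma(u_y,t_y)\ge1$. Its *cost* is

$$\sum_{y=2}^Y \frac{N}{\kappa_\gamma(u_y,t_y)}.$$

The first interval has no cost.

## V. Convergence Analysis

We use the three assumptions of [1], for every client $j$.

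*Assumption 1 (Smoothness):* $\|\nabla F_j(\omega)-\nabla F_j(\omega')\|\le L\|\omega-\omega'\|$ for all $\omega,\omega'$.

*Assumption 2 (Unbiasedness):* $\mathbb E\,\nabla F_j(\omega;\xi)=\nabla F_j(\omega)$ for all $\omega$.

*Assumption 3 (Bounded Variance):* $\mathbb E\|\nabla F_j(\omega;\xi)-\nabla F_j(\omega)\|^2\le\sigma^2$ for all $\omega$, where $\sigma>0$.

The analysis rests on three lemmas. The first controls the estimator. The second turns small progress into a cheap blocking partition, and the third turns such a partition into a hard instance.

**Lemma 1.** We have $0\le P_t-P_{t-1}\le1$. If $P_t>0$, then under Assumptions 1–3 the error $e_t=G_t-\nabla f(\omega^{t-1})$ satisfies $\mathbb E\|e_t\|^2\le4\varepsilon$.

*Proof.* A choice that is feasible at $t-1$ remains feasible at $t$, so $P$ is nondecreasing. Since $u_j\le t-1$, (2) then gives $P_t\le1+P_{t-1}$.

A gradient in the window $(u_j,t)$ is taken at some $\omega^s$ with $u_j\le s\le t-1$. By (3),

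$$\|\omega^s-\omega^{t-1}\|\le\frac{\sqrt\varepsilon}{L}(P_t-P_{u_j}).$$

If all gradients in $G_t$ were exact, its error would therefore be at most

$$\frac{\sqrt\varepsilon}{N}\sum_j(P_t-P_{u_j})=\sqrt\varepsilon .$$

The rest of $e_t$ is a combination of gradient noises whose coefficients depend only on the schedule. In any total order extending $\prec$, these noises are martingale differences. The combination thus has second moment at most $\sum_jV_j(u_j,t)\le\varepsilon$. Minkowski's inequality completes the proof. ∎

**Lemma 2.** Take integers $0=m_0<m_1<\dots<m_h=N$ and put $\gamma=\varepsilon/h$. Let $\kappa^+(u,t)$ be the smallest $m_k$ that is at least $\kappa_\gamma(u,t)$. Then there is a $\gamma$-blocking partition with

$$\sum_{y=2}^Y\frac{N}{\kappa^+(u_y,t_y)}\le h\,P_T(\varepsilon).\tag{4}$$

*Proof.* Put $Q_t=0$ if $\kappa_\gamma(0,t)\ge1$, which includes $t=0$. Otherwise put

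$$Q_t=\min_{1\le u\le t}\Big\{Q_{u-1}+\frac{N}{\kappa^+(u,t)}\Big\},$$

with $N/0=\infty$. The choice $u=t$ shows that $Q_t$ is finite. Unrolling the recursion from $T$ gives a blocking partition for which the left side of (4) equals $Q_T$. It remains to prove $Q_t\le hP_t$, which we do by induction. We may assume $\kappa_\gamma(0,t)=0$.

For $0\le k<h$, let $b_k$ be the largest $u\le t$ with $\kappa_\gamma(u,t)\le m_k$. Then $b_k<t$ and $\kappa^+(b_k+1,t)\ge m_{k+1}$, so

$$Q_t\le Q_{b_k}+\frac{N}{m_{k+1}}.\tag{5}$$

Choose $B_k$ with $|B_k|\le m_k$ and $\sum_{j\notin B_k}V_j(b_k,t)\le\gamma$. Note that $B_0=\emptyset$. Assign client $j$ to the largest level $k$ with $j\notin B_k$, and set $u_j=b_k$.

Each level contributes variance at most $\gamma$, so $(u_j)$ is feasible in (2). Level $k$ contains at most $m_{k+1}$ clients: for $k<h-1$ they all lie in $B_{k+1}$, and $m_h=N$. Averaging (5) over the clients gives

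$$Q_t\le\frac1N\sum_jQ_{u_j}+h\le h\Big(1+\frac1N\sum_jP_{u_j}\Big)\le hP_t .\qquad∎$$

**Lemma 3.** There is an absolute constant $c>0$ with the following property. If $0<\gamma\le L\Delta$ and some $\gamma$-blocking partition has cost at most $2L\Delta/\gamma$, then $\mathcal E\ge c\gamma$.

The proof is in the Appendix. We now state the two main bounds.

**Theorem 1.** Let Assumptions 1–3 hold. On every schedule with $P_T(\varepsilon)\ge L\Delta/\varepsilon$, the method (2)–(3) satisfies

$$\mathbb E\|\nabla f(\hat\omega)\|^2\le100\,\varepsilon .$$

*Proof.* The function $f$ is $L$-smooth, so for $\delta_t>0$,

$$f(\omega^t)\le f(\omega^{t-1})-\delta_t\|G_t\|+\delta_t\|e_t\|+\tfrac L2\delta_t^2 .$$

We have $\delta_t\le\sqrt\varepsilon/L$ by Lemma 1, and $\sum_t\delta_t=\sqrt\varepsilon P_T/L\ge\Delta/\sqrt\varepsilon$. Summing and dividing by $\sum_t\delta_t$ gives, on every sample path,

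$$\bar G\le\tfrac32\sqrt\varepsilon+\sum_t\mu_t\|e_t\| .$$

The weights $\mu_t$ are deterministic, so Lemma 1 yields $(\mathbb E\bar G^2)^{1/2}\le\frac72\sqrt\varepsilon$.

By Markov's inequality, the set from which $\tau$ is drawn has $\mu$-weight at least $1/2$. Hence $\mathbb E\|e_\tau\|^2\le2\sum_t\mu_t\mathbb E\|e_t\|^2\le8\varepsilon$. Finally, $\|\nabla f(\hat\omega)\|\le2\bar G+\|e_\tau\|$, and $(7+\sqrt8)^2<100$. ∎

**Theorem 2.** Let $0<\varepsilon\le L\Delta$. On every schedule with $P_T(\varepsilon)\le L\Delta/\varepsilon$,

$$\mathcal E\ge\frac{c\,\varepsilon}{\lceil\log_2N\rceil}.$$

*Proof.* Apply Lemma 2 with $h=\lceil\log_2N\rceil$ and $m_k=\min\{2^k,N\}$ for $k\ge1$. Then $\kappa^+\le2\kappa_\gamma$, so the partition has cost at most $2hP_T\le2L\Delta/\gamma$. Lemma 3 applies. ∎

**Corollary 1.** For any schedule, let

$$\varepsilon^\circ=\min\big\{L\Delta,\ \inf\{\varepsilon>0:\ \varepsilon P_T(\varepsilon)\ge L\Delta\}\big\},$$

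where $\inf\emptyset=\infty$. Then

$$\frac{c\,\varepsilon^\circ}{\lceil\log_2N\rceil}\ \le\ \mathcal E\ \le\ 100\,\varepsilon^\circ .$$

*Proof.* Theorem 2 applies to every $\varepsilon<\varepsilon^\circ$. The upper bound follows from Theorem 1, or from returning $\omega^0$, for which $\|\nabla f(\omega^0)\|^2\le2L\Delta$. ∎

Theorem 1 extends by conditioning to random schedules that are independent of the samples. Theorem 2 concerns a given schedule. It makes no claim about schedules drawn at random after the instance is fixed.

## VI. Computing Windows and Step Lengths: Algorithm Design

*At the client side:* The client evaluates gradients at the newest model it has received. Each upload contains the sums and counts of its unsent gradients, labeled by model index.

*At servers other than the hub:* The server forwards new models away from the hub and labeled sums toward it.

*At the hub:* At event $t$, the hub performs three steps.

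1. It stores the arriving sums and updates the counts $n_j(u,t)$.
2. It solves (2) and applies (3).
3. It stops and returns $\hat\omega$ if $P_t\ge L\Delta/\varepsilon$. Otherwise it sends $\omega^t$.

No step uses the future schedule. For $\varepsilon\le L\Delta$, Theorem 2 applies to the schedule truncated at any earlier hub event. Thus even a method that knows the future cannot guarantee error below $c\varepsilon/\lceil\log_2N\rceil$ at an earlier hub event.

Problem (2) is a multiple-choice knapsack problem. It becomes a linear program if each client may use a convex combination of windows, with $P_u$, $V_j$ and $\bar g_j$ averaged accordingly. This change cannot decrease the progress. Lemma 1 and Theorem 1 remain valid, by Jensen's inequality applied to each client's noise.

The method stores past sums and models. In the synchronous protocol with the cloud as hub and all edge servers reachable, the sums can stay at the edges. The windows depend only on counts, so after the counts and windows are exchanged, each edge server uploads a single vector per global round.

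## VII. Performance Evaluation

The comparisons in this section are analytical.

### A. General Performance

*Malenia SGD:* The guarantee of [6], [8] requires order $L\Delta/\varepsilon$ consecutive windows $(\tau_{k-1},\tau_k)$, each satisfying $\sum_jV_j(\tau_{k-1},\tau_k)\le\varepsilon$. Taking every $u_j=\tau_{k-1}$ in (2) shows that $P_{\tau_k}\ge k$. Theorem 1 is therefore at least as strong on every schedule, up to absolute constants.

*The bound (1):* Let the cloud be the hub and let all $q_i^r=1$. Give one client frequency $1$ and all others frequency $p$. The learning rate $\eta=1/(2Lp)$ satisfies condition (25) of [1], and (1) is then at most $4L\Delta/R+\sigma^2/p$.

On the other hand, for $\gamma=\sigma^2/(2N^2R)$ the single interval $[0,R]$ is a blocking partition of cost zero. If $R\ge\sigma^2/(N^2L\Delta)$, Lemma 3 gives $\mathcal E\ge c\sigma^2/(2N^2R)$. This exceeds (1) when $\sigma^2\ge10N^2L\Delta/c$ and $p$ is large. So (1) needs a further restriction on the losses or on the frequencies.

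### B. Performance Under Rotating Outages

**Corollary 2.** Consider synchronous rounds with the cloud as hub, grouped into blocks of $W$ rounds. In each block, exactly $m$ clients are offline, where $1\le m\le N/2$. No client is offline in two consecutive blocks. Every online client makes $K\ge1$ evaluations per round. For $\varepsilon\le cL\Delta/2$, the least number of rounds with $\mathcal E\le\varepsilon$ is

$$\Theta\Big(W+\frac{L\Delta}{\varepsilon}\Big(1+\frac{mW}{N}+\frac{\sigma^2}{NK\varepsilon}\Big)\Big).\tag{6}$$

*Proof.* For the upper bound, put $\varepsilon'=\varepsilon/100$, $\gamma=\varepsilon'/2$ and $\beta=\lceil\sigma^2/(NK\gamma)\rceil$.

In any $\ell$ consecutive rounds, each client is online at least $(\ell-W)/2$ times. A window of at least $W+2\beta$ rounds therefore has $\kappa_\gamma=0$. A window of at least $3\beta$ rounds has $\kappa_\gamma\le m$. For $\beta>W$ this follows from the previous statement. For $\beta\le W$, the window contains $\beta$ rounds of one block, and we remove the offline clients of that block.

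Apply Lemma 2 with tolerance $\varepsilon'$ and thresholds $0,m,N$. The first interval has at most $W+2\beta$ elements. Every other interval has at most $(3\beta+mW/N)\,N/\kappa^+$ elements. Hence

$$R+1\le W+2\beta+2(3\beta+mW/N)\,P_R(\varepsilon'),$$

and Theorem 1 applies once $R$ is a large enough multiple of the expression in (6).

For the lower bound, put $\gamma=2\varepsilon/c$ and $X=L\Delta/\gamma\ge1$. By Lemma 3, a blocking partition of cost at most $2X$ implies $\mathcal E>\varepsilon$. We use two partitions.

- Cut $\{0,\dots,R\}$ into intervals of $W$ elements, the last possibly shorter. Each window lies within a block, so $\kappa_\gamma\ge m$. The cost is at most $\lfloor R/W\rfloor N/m$.
- Cut it instead into intervals of $\ell=\max\{1,\lfloor\sigma^2/(2NK\gamma)\rfloor\}$ elements. Each window has at most $\ell-1$ rounds, so every $V_j>2\gamma/N$ and $\kappa_\gamma>N/2$. The cost is at most $2R/\ell$.

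Thus $\mathcal E\le\varepsilon$ forces $R\ge\max\{W,\,2XmW/N,\,X\ell\}$. ∎

On this schedule, every window of Malenia SGD must contain rounds from two blocks. Its guarantee therefore needs $\Omega(WL\Delta/\varepsilon)$ rounds. For $m=1$, $W=N$, $\sigma^2\le NK\varepsilon$ and $L\Delta/\varepsilon\ge N$, the bound (6) is smaller by a factor of order $N$.

The corollary also shows that average speeds do not determine the complexity. For $m=N/2$, every client averages $K/2$ evaluations per round whatever $W$ is, while (6) grows linearly in $W$.

## VIII. Conclusion

For smooth local losses and unbiased gradients of bounded variance, recursion (2) determines the minimax error of every fixed CEC-FL schedule within a factor $O(\log N)$. The method that attains the upper bound needs no forecast of the schedule. We removed the logarithm for rotating outages, but not for general schedules. Closing that gap, and treating limited message sizes or sample-dependent schedules, remain open.

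## Appendix: Proof of Lemma 3

Fix the partition and write $\kappa_y=\kappa_\gamma(u_y,t_y)$. We build a chain of $2Y$ links. Link $2y-1$ is hidden in the noise of the window $(u_y,t_y)$. Link $2y$ belongs to the opposite side, which forces information to pass through the hub. Below, $C$ and $C_1$ denote absolute constants.

### A. Ownership of the Links

Fix $y$, write $V_j=V_j(u_y,t_y)$, and let $B=\{j:V_j\ge\gamma/\kappa_y\}$.

- If $|B|\ge\kappa_y$, let $\pi$ be uniform on $B$.
- Otherwise $V=\sum_{j\notin B}V_j$ is finite, and it exceeds $\gamma$ by the definition of $\kappa_y$. Let $\pi_j=V_j/V$ outside $B$ and $\pi_j=0$ on $B$.

In both cases $\pi$ is a probability vector with $\pi_j\le1/\kappa_y$ and $\sum_j\pi_j^2/V_j\le1/\gamma$.

One side carries at least half of $\pi$, and we call it the owner of link $l=2y-1$. Restricting $\pi$ to this side and normalizing gives weights $\pi_{lj}$ with

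$$\sum_j\pi_{lj}=1,\qquad \pi_{lj}\le\frac2{\kappa_y},\qquad\sum_j\frac{\pi_{lj}^2}{V_j}\le\frac4\gamma .\tag{7}$$

The other side owns link $2y$, with uniform weights $\pi_{2y,j}\le3/N$ on its clients and zero weights elsewhere.

Put $\lambda_1=1$ and $\lambda_l=N\max_j\pi_{lj}\ge1$ for $l\ge2$. The cost hypothesis and $\gamma\le L\Delta$ give

$$\sum_l\lambda_l\le4+5\sum_{y\ge2}\frac N{\kappa_y}\le\frac{14L\Delta}{\gamma}.$$

With $C_1$ fixed in part B, define the amplitude $b>0$ and the link lengths by

$$b^2=\frac{\gamma}{\max\{256,\,28C_1\}},\qquad \rho_l=\frac{C_1b}{L}\max_{l'\ge l}2^{\,l-l'}\lambda_{l'} .$$

Then

$$\rho_{l-1}\ge\frac{\rho_l}2,\qquad b\sum_l\rho_l\le\frac{2C_1b^2}{L}\sum_l\lambda_l\le\Delta .\tag{8}$$

### B. The Losses

Each link has $H$ pieces, each in $\mathbb R^{d_0}$. We will take $H$ large, and then $d_0$ large. Write $\omega=(\omega_{lk})$ with $1\le l\le2Y$ and $1\le k\le H$. For unit vectors $v_{lk}$, put

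$$z_{lk}=\frac{\sqrt H}{\rho_l}\,\omega_{lk},\qquad D_{lk}=\|z_{lk}-v_{lk}\|^2 .$$

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the gates

$$O_0=1,\qquad O_l=\Gamma\Big(-1+\frac4H\sum_k\Gamma(2-4D_{lk})\Big).$$

Thus $O_l=0$ if at most $H/4$ pieces have $D_{lk}<1/2$. Also, $O_l=1$ if at least $H/2$ pieces have $D_{lk}\le1/4$.

Set

$$\varphi_{1k}=\tfrac12\|z_{1k}\|^2,\qquad\psi_{1k}=\langle z_{1k},v_{1k}\rangle,$$

and, for $l\ge2$,

$$\varphi_{lk}=\tfrac12(\|z_{lk}\|-1)_+^2,\qquad\psi_{lk}=e^{-D_{lk}} .$$

The local losses are

$$F_j=\sum_l\frac{b\rho_l}{H}\sum_k\big(\varphi_{lk}-N\pi_{lj}\,O_{l-1}\psi_{lk}\big).\tag{9}$$

Their average $f$ is the same expression with $N\pi_{lj}$ replaced by $1$.

*Initial gap.* We have $f(0)=0$. Each $\varphi_{lk}-O_{l-1}\psi_{lk}$ is at least $-1$, so $f\ge-\Delta$ by (8). The function $f$ is coercive and attains its minimum.

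*Smoothness.* Suppose the functions $\chi_k$ have gradients and Hessians bounded by $C$. Then $H^{-1}\sum_k\chi_k(z_{lk})$ has gradient norm at most $C/\rho_l$ in $\omega$. Its Hessian is block diagonal, with norm at most $C/\rho_l^2$.

Bounds of this form hold for $O_l$, and for $H^{-1}\sum_k\psi_{lk}$ when $l\ge2$. Both functions take values in $[0,1]$. Each $\varphi_{lk}$ is $1$-smooth in $z_{lk}$. Using $\rho_{l-1}\ge\rho_l/2$, the $l$-th term of (9) is therefore $Cb\lambda_l/\rho_l$-smooth. This also holds for $l=1$, because $\psi_{1k}$ is linear.

Terms of equal parity involve disjoint variables. Hence $F_j$ is $C_1b\max_l(\lambda_l/\rho_l)$-smooth for an absolute constant $C_1$. By the choice of $\rho_l$, Assumption 1 holds.

*Large gradient.* We claim that

$$O_{2Y}(\omega)<1\quad\Longrightarrow\quad\|\nabla f(\omega)\|^2\ge\tfrac12c_0^2b^2,\qquad c_0=6e^{-9}.\tag{10}$$

Let $l$ be the first index with $O_l<1$. Then $O_{l-1}=1$, and more than $H/2$ pieces have $x=\sqrt{D_{lk}}>1/2$. For such a piece, differentiate $f$ with respect to $z_{lk}$ in the direction $(z_{lk}-v_{lk})/x$.

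Only terms $l$ and $l+1$ involve this variable. Term $l+1$, if present, contributes a nonnegative amount, because $O_l$ is nonincreasing in $D_{lk}$ and every $\psi_{l+1,k'}$ is positive.

For $l=1$, the derivative of $\varphi_{lk}-\psi_{lk}$ equals $x$. For $l\ge2$, the function $\varphi_{lk}$ is convex and vanishes at $v_{lk}$, so this derivative is at least

$$\frac{(x-2)_+^2}{2x}+2xe^{-x^2}.$$

In both cases it is at least $c_0$. The gradient of $f$ in $\omega_{lk}$ thus has norm at least $c_0b/\sqrt H$. Summing squares over these pieces proves (10).

### C. The Stochastic Gradients

Put $w_1=1$ and $w_l=O_{l-1}\prod_{l'\ge l}(1-O_{l'})$ for $l\ge2$. These functions are nonnegative, and $\sum_{l\ge2}w_l\le1$ by telescoping.

Whenever $\pi_{lj}>0$, a sample of client $j$ contains independent Bernoulli variables $\xi_{lk}$ with mean

$$\theta_{lj}=\min\{1,\ 8(N\pi_{lj}b/\sigma)^2\}.$$

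Define

$$F_j(\omega;\xi)=F_j(\omega)-\sum_{l:\,\pi_{lj}>0}\frac{N\pi_{lj}b\rho_l}{H}\sum_k\Big(\frac{\xi_{lk}}{\theta_{lj}}-1\Big)w_l\psi_{lk}.\tag{11}$$

Assumption 2 is immediate. For the variance, note three facts:

- $(N\pi_{lj}b)^2(1/\theta_{lj}-1)\le\sigma^2/8$;
- $\|\nabla\psi_{lk}\|^2\le H/\rho_l^2$ for all $l$;
- $0\le\psi_{lk}\le1$ for $l\ge2$.

By independence, the variance of the gradient of (11) is at most

$$\frac{\sigma^2}8\sum_{l,k}\frac{\rho_l^2}{H^2}\|\nabla(w_l\psi_{lk})\|^2\le\frac{\sigma^2}{8}\Big(3+\frac2H\sum_{l\ge2}\rho_l^2\|\nabla w_l\|^2\Big).$$

We have $\|\nabla w_l\|\le C\sum_{l'}1/\rho_{l'}$, uniformly in $\omega$, $H$ and $d_0$. So Assumption 3 holds for large $H$.

### D. No Link Is Crossed Early

Draw all samples in advance. Independently, draw the $v_{lk}$ independently and uniformly from the unit sphere.

Call every piece of an even link *secret*. Call piece $k$ of link $l=2y-1$ secret if $\xi_{lk}=0$ at every evaluation in the window $(u_y,t_y)$ made by a client with $\pi_{lj}>0$. By (7), such a piece fails to be secret with probability at most

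$$\sum_jn_j(u_y,t_y)\,\theta_{lj}\le8b^2\sum_j\frac{\pi_{lj}^2}{V_j}\le\frac{32b^2}{\gamma}\le\frac18 .$$

These events are independent over $k$. For large $H$, with probability at least $3/4$, every link has at least $3H/4$ secret pieces. Condition on samples with this property and on the seed of the algorithm. This does not change the law of the $v_{lk}$.

Define sets of evaluations by $E_0=\emptyset$ and

$$\begin{aligned}E_{2y-1}&=E_{2y-2}\cup\{\alpha:a(\alpha)\le t_y\}\cup\{\alpha\text{ on the side owning link }2y:\ s(\alpha)\le t_y\},\\E_{2y}&=\{\alpha:s(\alpha)\le t_y\}.\end{aligned}$$

These sets increase with the index, and $E_{2Y}$ contains every evaluation. Each set is closed under taking predecessors. Indeed, $\alpha\prec\alpha'$ implies $s(\alpha)\le s(\alpha')$ and $a(\alpha)\le a(\alpha')$. If the two evaluations are on different sides, it also implies $a(\alpha)\le s(\alpha')$.

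Consider an *ideal run* of the algorithm. In this run, evaluation $\alpha$ is answered from (9) and (11) with $O_l$ replaced by $0$ for every $l$ such that $\alpha\in E_l$.

*Claim.* If piece $(l,k)$ is secret and $\alpha\in E_l$, the ideal sample function at $\alpha$ does not involve $v_{lk}$.

To see this, let $j$ be the client of $\alpha$. Since $O_l$ has been replaced, $v_{lk}$ can enter only through $\psi_{lk}$. That function is absent if $\pi_{lj}=0$. Otherwise $\alpha$ is on the side owning link $l$, and the coefficient of $\psi_{lk}$ is a multiple of

$$O_{l-1}+w_l\Big(\frac{\xi_{lk}}{\theta_{lj}}-1\Big).\tag{12}$$

There are two cases.

- Suppose $\alpha\in E_{l-1}$. Then $O_{l-1}$ and $w_l$ are both zero, so (12) vanishes. For even $l$ this case always applies, by the definition of $E_{l-1}$.
- Suppose $l=2y-1$ and $\alpha\notin E_{l-1}$. Then $s(\alpha)\ge u_y$ and $a(\alpha)\le t_y$, so secrecy gives $\xi_{lk}=0$. All gates of index at least $l$ have been replaced by zero, so $w_l=O_{l-1}$. Again (12) vanishes.

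This proves the claim.

Since $E_l$ is closed under predecessors, induction shows that the ideal queries and answers in $E_l$ do not depend on a secret $v_{lk}$. Likewise, the ideal output does not depend on any $v_{2Y,k}$.

For fixed $z$ and a uniform unit vector $v$, the event $\|z-v\|^2\le1/2$ requires $z\ne0$ and $\langle v,z/\|z\|\rangle^2\ge1/2$. By Markov's inequality, its probability is at most $2/d_0$. The schedule is finite, so for large $d_0$ a union bound gives both of the following with conditional probability at least $3/4$:

1. For every $l$, each ideal query in $E_l$ has $D_{lk}>1/2$ for all secret pieces $(l,k)$.
2. The ideal output has $D_{2Y,k}>1/2$ for all $k$.

By the first property, every replaced gate is truly zero in a neighborhood of the corresponding query. The real and ideal runs therefore coincide, by induction along $\prec$. By the second property, $O_{2Y}(\hat\omega)=0$.

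This outcome has overall probability at least $9/16>1/2$, so (10) gives

$$\mathbb E\|\nabla f(\hat\omega)\|^2\ge\tfrac14c_0^2b^2 .$$

The expectation includes the vectors $v_{lk}$, so some fixed choice of them satisfies the same bound. The dimension $2YHd_0$ does not depend on the algorithm. This proves Lemma 3 with $c=c_0^2/(4\max\{256,28C_1\})$. ∎
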